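# The Hardness of Combining Coupons with Reserve Prices in Advertising Systems

Claude

*Autonomous unpublished manuscript*

## Abstract

Coupons and eager reserve prices can both raise the revenue of the VCG auction, and Shen et al. (2021) propose to use them together. We determine how well this combination can be optimized on a worst-case data set of $T$ auctions. For a fixed number $m$ of slots with fixed click-through-rates, one anonymous reserve price earns a $1/(1+\ln(mT))$ fraction of the optimal welfare. We prove that this guarantee is asymptotically the best possible in polynomial time unless P = NP. For every constant $\epsilon>0$, it is NP-hard to distinguish data on which coupons and reserves extract *exactly all* of the welfare from data on which they extract at most a $(1+\epsilon)/\ln T$ fraction. We also study one slot whose click-through-rate varies across auctions, with numbers written in binary. With $n$ bidders, that problem can be approximated within $n+1$ and is NP-hard to approximate within $n^{1-\epsilon}$.

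## Introduction

Advertising platforms run the same auction many times and tune its parameters on logs of past bids. The best understood parameter is the personalized reserve price. Optimal eager reserves are NP-hard to compute, but for identical slots a constant fraction of their revenue can be obtained in polynomial time, however the bids are correlated.

A second parameter is the coupon, a discount that an advertiser receives on winning. Coupons induce higher bids, which raise the payments of other advertisers. Shen et al. (2021) prove that coupon optimization in the VCG auction is NP-hard and design heuristics for it. They then add eager reserves, and the combined methods perform best on their testing data. These methods choose coupons first and reserves afterwards, and they have no approximation guarantee. How much could be gained by optimizing the two together?

In this work, we show that the gain can be very large, but that no efficient algorithm can secure it in the worst case unless P = NP. The intuition is that an eager reserve switches a bidder on or off according to his value, while his coupon decides the price he imposes when he is on. Bidders with negligible values can therefore make the price depend on the auction in a complicated way. Our contributions are as follows.

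- For every fixed number of slots and fixed click-through-rates, the approximation threshold is $\ln T$, including the leading constant (Proposition 1 and Theorem 1).
- This hardness holds even when the data are promised to admit exact extraction of the whole welfare. The proof uses a gadget, which we call a *pool*, in which reserves limit the number of coupons that can influence prices.
- For one slot with auction-dependent click-through-rates written in binary, the threshold lies between $n^{1-\epsilon}$ and $n+1$ (Theorem 2).

### Related Works

The closest works are Shen et al. (2020, 2021), which prove NP-hardness of exact coupon optimization. For reserves alone, Paes Leme, Pál, and Vassilvitskii (2016) prove NP-hardness, Roughgarden and Wang (2016) prove APX-hardness, and both obtain half of the optimum for one slot. The fraction was raised to $0.684$ for one slot (Derakhshan, Golrezaei, and Paes Leme 2019) and to $0.63$ for identical slots (Derakhshan, Pennock, and Slivkins 2021). Boosts have also been studied for heterogeneous bidders (Golrezaei et al. 2021) and, together with reserves, for auto-bidders (Balseiro et al. 2021). We know of no earlier superconstant hardness for the joint design of coupons and reserves.

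Our work is also related to item pricing. The logarithmic guarantee of a uniform price is classical (Guruswami et al. 2005). Briest (2008) and Chalermsook, Laekhanukit, and Nanongkai (2013a,b) prove hardness using geometrically spaced values of equal revenue, an idea that we borrow. Our warm-up adapts the graph product argument of the latter authors.

Our main reduction starts from the Label Cover theorem of Dinur and Steurer (2014). Distributing the labels of a vertex among many neighbors goes back to Feige (1998). Doing so with matching marginals, so that a disjunction cannot tell two distributions apart, follows hardness proofs for learning monomials (Feldman 2006; Feldman et al. 2012). We also use the parabola Sidon set (Erdős and Turán 1941), universal hashing (Carter and Wegman 1979), and the inclusion–exclusion analysis of limited independence (Even et al. 1998).

## Preliminaries

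This section introduces the mechanism and then the optimization problem.

### VCG Auction with Coupons and Reserve Prices

There are $n$ bidders and $m$ slots, with click-through-rates $1\ge\alpha_1\ge\dots\ge\alpha_m>0$. Let $\alpha_{m+1}=0$ and $d_\kappa=\alpha_\kappa-\alpha_{\kappa+1}$. Bidder $i$ has a value $v_i\ge0$, a coupon $c_i\ge0$ and a reserve $r_i\ge0$, and his bid must reach $r_i+c_i$. Bidding $b_i=v_i+c_i$ is a dominant strategy (Shen et al. 2021, Proposition 5), and we assume that it is played.

The *candidates* are thus the bidders with $v_i\ge r_i$. They receive slots in decreasing order of bids. As in Shen et al. (2021), ties favor the smaller coupon. Remaining ties favor the smaller index. Let $b_{(\kappa)}$ be the $\kappa$-th highest candidate bid, or $0$ if there is none. By Equation (10) of that paper, bidder $i$ in slot $j$ pays

$$\sum_{\kappa=j}^m d_\kappa\max\{b_{(\kappa+1)}-c_i,\ r_i\}.\tag{1}$$

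Each maximum lies in $[r_i,v_i]$. Setting $\boldsymbol r=\boldsymbol 0$ gives the allocation of the coupon auction without reserves, with payments that are no smaller.

### Learning Formulation

A data set $S$ is a list of $T$ rational value profiles $\boldsymbol v^1,\dots,\boldsymbol v^T$. Let $Rev_S(\boldsymbol c,\boldsymbol r)$ be the total revenue when the same coupons and reserves are used in all $T$ auctions.

**Definition 1 (Joint design).** *Given $S$, choose $\boldsymbol c,\boldsymbol r\in\mathbb R_+^n$ to maximize $Rev_S(\boldsymbol c,\boldsymbol r)$. The supremum is denoted by $OPT(S)$.*

An algorithm has ratio $\rho$ if it earns at least $OPT(S)/\rho$. Writing $v^t_{[j]}$ for the $j$-th highest value in auction $t$, the optimal welfare is

$$W(S)=\sum_{t=1}^T\sum_{j=1}^m\alpha_jv^t_{[j]}\ \ge\ OPT(S).$$

Let $ARP(S)$ be the best revenue with zero coupons and an anonymous reserve price, i.e., $r_1=\dots=r_n$.

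The proofs of all propositions and theorems are in the Supplementary Materials at the end.

## Problem Analysis

We first record what an anonymous reserve achieves and what joint design can add. Then we state the main result.

**Proposition 1.** *If all auctions share the same click-through-rates, an anonymous reserve with revenue at least $W(S)/(1+\ln(mT))$ can be found in polynomial time.*

**Example 1.** Take one slot with $\alpha_1=1$, bidders $0,\dots,T$, and $0<\eta<1/T$. In auction $t$, bidder $0$ has value $1/t$, bidder $t$ has value $\eta$, and the others have value $0$.

Set every reserve to $\eta$, and let $c_0=0$ and $c_t=1/t-\eta$. The revenue is $\sum_t1/t=W(S)$. If instead $\boldsymbol c=\boldsymbol 0$ or $\boldsymbol r=\boldsymbol 0$, then bidder $0$ faces the same price in all auctions up to an error of $\eta$. The revenue is then at most $1+T\eta$.

So the combination can beat both of its ingredients by a factor of $\ln T$. Theorem 1 says that it is hard to recognize when this happens.

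**Theorem 1.** *Fix $m\ge1$, rational click-through-rates $\alpha_1\ge\dots\ge\alpha_m>0$, and $\epsilon\in(0,1)$. Given $S$, it is NP-hard to distinguish the following cases.*

- *Yes: some $(\boldsymbol c,\boldsymbol r)$ satisfies $Rev_S(\boldsymbol c,\boldsymbol r)=W(S)$.*
- *No: $OPT(S)\le(1+\epsilon)\min\{W(S)/\ln T,\ ARP(S)\}$.*

*In particular, unless P = NP, no polynomial-time algorithm has ratio $(1-\epsilon)\ln T$ for all large $T$, even on data sets promised to be in the Yes case.*

### Comparison with Related Work

The exact equality in the Yes case separates joint design from the problems whose techniques we use. Consider item pricing in which each consumer buys the cheapest item she wants if it is within her budget. Full extraction, when possible, is achieved by pricing each item at the largest budget of a consumer who wants it. Similarly, a disjunction consistent with all examples is easy to find when one exists. Hardness proofs for these problems must therefore allow errors in the Yes case.

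Here an error is a bid that pushes the price above the value of the intended winner. We repair it by giving that winner a larger coupon and letting other bidders restore the correct price. The difficulty is to make repairs available for every error in the Yes case, yet almost never in the No case. Pools achieve this.

## Warm up

Shen et al. (2021) allow click-through-rates to depend on the auction. Rates written in binary act as exponentially varying weights, which makes hardness easier to prove.

**Definition 2 (Weighted case).** *There is one slot, with click-through-rate $\alpha^t\in(0,1]$ in auction $t$. Values and rates are part of the input and are written in binary.*

**Theorem 2.** *In the weighted case, ratio $n+1$ is achievable in polynomial time. For every fixed $\epsilon\in(0,1)$, achieving ratio $n^{1-\epsilon}$ is NP-hard.*

The reduction modifies Example 1 by letting bidder $t$ also appear in the auctions of his neighbors in a graph. Setting a high price in one auction then spoils the neighboring auctions of lower value. This argument gives neither the constant in Theorem 1 nor full extraction.

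## Hardness for Any Fixed Number of Slots

This section gives the reduction for Theorem 1. We construct pools, assemble them into auctions, and analyze the two cases.

A *Label Cover* instance is a bipartite multigraph $(Z,U,E)$ without isolated vertices, together with an alphabet $\Sigma$ and a partial map $\pi_f:\Sigma\to\Sigma$ for each edge $f=(w,u)$, where $w\in Z$ and $u\in U$. A labeling $lab:Z\cup U\to\Sigma$ satisfies $f$ if $\pi_f(lab(w))=lab(u)$. The value of the instance is the largest fraction of edges satisfied by one labeling.

**Fact 1 (Dinur and Steurer 2014, Corollary 1.4).** *For every constant $C>0$, given an instance of size $N$ with $|E|,|\Sigma|\le N$, it is NP-hard to distinguish value $1$ from value at most $(\log N)^{-C}$.*

We take $C=37$ and assume that $N$ is large. Constants in $O(\cdot)$ may depend on $m$ and $\epsilon$. Choose an odd prime $q\in[N,2N]$ and regard $\Sigma$ as a subset of $\mathbb F_q$.

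Fix a positive integer $g$ with $(1+1/g)^2<1+\epsilon$. Let $L=\lceil 8g(g+1)\ln N\rceil+1$, and define

$$t_0=0,\qquad t_\ell=t_{\ell-1}+1+\lfloor t_{\ell-1}/g\rfloor,\qquad V_\ell=1/t_\ell\qquad(\ell\in[L]).$$

We call $\ell$ a *level*. Finally, let $\eta=1/t_L^2$, let $K=L^{11}$, and let $k$ be the power of two in $[L^3,2L^3)$.

### Constructing Pools

The auctions are divided into *epochs* $e\in[q^2]$. Let $s_e=\eta e/q^2$, and enumerate $\mathbb F_q^2$ as $y_1,\dots,y_{q^2}$.

**Definition 3 (Pool).** *A pool consists of $q^2$ bidders, its members, indexed by $\mathbb F_q^2$. In epoch $e$, member $y_e+(b,b^2)$ plays the role $b$, for each $b\in\Sigma$. The other members are idle.*

*To open the pool with role set $A\subseteq\Sigma$ in an auction of epoch $e$, give value $s_e$ to all idle members and to the players of roles in $A$. Give value $0$ to the remaining members.*

Fix any $(\boldsymbol c,\boldsymbol r)$, and order the members of a pool by decreasing coupon, breaking ties by index. Member $j$ is *awake* in epoch $e$ if $0<r_j\le s_e$. A role is *exposed* in epoch $e$ if its player is awake and is preceded by fewer than $m$ awake idle members.

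**Proposition 2.** *For every $(\boldsymbol c,\boldsymbol r)$ and every pool, the number of exposed roles, averaged over the epochs, is at most $2m+1$.*

A fixed role is played by a different member in each epoch. The platform can therefore choose one role and give it a separate coupon in every epoch. Proposition 2 says that it cannot expose many more roles than this.

### Constructing the Auctions

We need a small family of colorings of $\Sigma$.

**Proposition 3.** *One can construct in polynomial time a multiset $\mathcal H$ of at most $N^{2+o(1)}$ maps $h:\Sigma\to\{0,\dots,k-1\}$ with the following properties for uniformly random $h\in\mathcal H$.*

1. *Each $h(a)$ is uniform.*
2. *Take distinct labels $a_1,\dots,a_\nu$ with $\nu\le2kLK$, and any colors $\chi_1,\dots,\chi_\nu$. Let $\xi_j=\mathbf 1[h(a_j)=\chi_j]$, and let $\xi^*$ consist of $\nu$ independent bits of mean $1/k$. If $\Phi:\{0,1\}^\nu\to[0,1]$ vanishes on all vectors with more than $2m$ ones, then*
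$$|\mathbb E\,\Phi(\xi)-\mathbb E\,\Phi(\xi^*)|\le L^{-7}.$$

A *port* is a pair $p=(x,\ell')$ with $x\in[k-1]$ and $\ell'\in[L]$. Its color at level $\ell$ is

$$\chi_\ell(p)=\begin{cases}x,&\ell'=\ell,\\0,&\ell'\ne\ell.\end{cases}$$

Identify the ports with distinct elements of $\mathbb F_q$, and number the edges at each $u\in U$ starting from $0$. Given $u$, a *seed* $\omega=(\omega_0,\omega_1)\in\mathbb F_q^2$ assigns to port $p$ the edge $f_p=(w_p,u)$ with number

$$\big((\omega_0+\omega_1p)\bmod q\big)\bmod\deg(u).$$

For a uniform seed, these edges are pairwise independent. Each of them equals a given edge at $u$ with probability at most $2/\deg(u)$.

The bidders are of three kinds:

- one *buyer* $(e,f,h)$ for each epoch $e$, edge $f$ and $h\in\mathcal H$;
- the members of a main pool $\mathrm{Main}(w,p,\gamma)$ for each $w\in Z$, port $p$ and $\gamma\in[m]$;
- the members of a repair pool $\mathrm{Rep}(u,\ell',\gamma)$ for each $u\in U$, $\ell'\in[L]$ and $\gamma\in[m]$.

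**Algorithm 1: Constructing the data set $S$**

For each buyer $i=(e,f,h)$, seed $\omega$ and level $\ell$, let $u$ be the endpoint of $f$ in $U$. Add $t_\ell-t_{\ell-1}$ copies of the following auction $(i,\omega,\ell)$, which belongs to epoch $e$.

1. Give buyer $i$ the value $V_\ell$.
2. For each port $p$ and $\gamma\in[m]$, open $\mathrm{Main}(w_p,p,\gamma)$ with role set $\{b:\pi_{f_p}(b)\text{ is defined and }h(\pi_{f_p}(b))=\chi_\ell(p)\}$.
3. For each $\ell'\in[L]$ and $\gamma\in[m]$, open $\mathrm{Rep}(u,\ell',\gamma)$. Its role set is $h^{-1}(0)$ if $\ell'=\ell$, and is empty otherwise.
4. Give every other bidder the value $0$.

Let $B=q^4|E||\mathcal H|$ be the number of pairs $(i,\omega)$.

### Analysis of the Reduction

Suppose that a labeling satisfies all edges. If the label of $u$ has a nonzero color, exactly one port matches it, and that port sets the price $V_\ell$. If the color is $0$, the ports of all other levels match. The buyer then receives a larger coupon and the repair pools set the price.

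**Proposition 4.** *If the Label Cover instance has value $1$, then $Rev_S(\boldsymbol c,\boldsymbol r)=W(S)$ for some $(\boldsymbol c,\boldsymbol r)$.*

In the other case, the competition faced by a typical buyer is nearly independent of his value. Fix $(\boldsymbol c,\boldsymbol r)$. For $\kappa\in[m]$, let $X_{i,\kappa}(\omega,\ell)$ be the $\kappa$-th largest coupon among the candidates other than $i$ in auction $(i,\omega,\ell)$, or $0$ if there is none. Define

$$D_i=\max_{\kappa,\ell,\ell'}\ \sup_{\theta\ge0}\Big|\Pr_\omega[X_{i,\kappa}(\omega,\ell)\le\theta]-\Pr_\omega[X_{i,\kappa}(\omega,\ell')\le\theta]\Big|.$$

**Proposition 5.** *If the Label Cover value is at most $(\log N)^{-37}$, then the average of $D_i$ over all buyers is $O(L^{-2})$, uniformly in $(\boldsymbol c,\boldsymbol r)$.*

A price that is independent of the level earns at most $\alpha_1$ per pair $(i,\omega)$. This leads to the revenue bound.

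**Proposition 6.** *If the Label Cover value is at most $(\log N)^{-37}$, then $OPT(S)\le(1+O(1/L))\,\alpha_1B$.*

Theorem 1 follows by comparing $\alpha_1B$ with $W(S)$ and $ARP(S)$.

### Combination with Features

Theorem 1 also applies when personalized reserves are combined with the linear coupon predictors of Shen et al. (2021). Give each bidder his own unit vector as a feature. A predictor is then a coupon vector consisting of a common constant plus a vector of bounded norm, so the No case is unchanged. A common constant affects neither the allocation nor Equation (1). The coupons constructed for Proposition 4 are at most $4q^2+3$, so scaling all values down makes them satisfy any fixed positive norm bound.

## Conclusion

For a fixed number of slots with fixed click-through-rates, the joint design of coupons and eager reserves has approximation threshold $\ln T$, and an anonymous reserve attains it. The hardness persists when full extraction is promised. These results concern worst-case correlated data, and they do not address coupons without reserves or independent values. Better guarantees for the combined method will require assumptions on the data.

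## References

Balseiro, S.; Deng, Y.; Mao, J.; Mirrokni, V.; and Zuo, S. 2021. Robust Auction Design in the Auto-bidding World. In *NeurIPS*.

Briest, P. 2008. Uniform Budgets and the Envy-Free Pricing Problem. In *ICALP*.

Carter, J. L.; and Wegman, M. N. 1979. Universal Classes of Hash Functions. *J. Comput. Syst. Sci.* 18(2).

Chalermsook, P.; Laekhanukit, B.; and Nanongkai, D. 2013a. Graph Products Revisited: Tight Approximation Hardness of Induced Matching, Poset Dimension and More. In *SODA*.

Chalermsook, P.; Laekhanukit, B.; and Nanongkai, D. 2013b. Independent Set, Induced Matching, and Pricing: Connections and Tight (Subexponential Time) Approximation Hardnesses. In *FOCS*.

Derakhshan, M.; Golrezaei, N.; and Paes Leme, R. 2019. LP-based Approximation for Personalized Reserve Prices. In *EC*.

Derakhshan, M.; Pennock, D. M.; and Slivkins, A. 2021. Beating Greedy for Approximating Reserve Prices in Multi-Unit VCG Auctions. In *SODA*.

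Dinur, I.; and Steurer, D. 2014. Analytical Approach to Parallel Repetition. In *STOC*. arXiv:1305.1979.

Erdős, P.; and Turán, P. 1941. On a Problem of Sidon in Additive Number Theory, and on Some Related Problems. *J. London Math. Soc.* 16.

Even, G.; Goldreich, O.; Luby, M.; Nisan, N.; and Veličković, B. 1998. Efficient Approximation of Product Distributions. *Random Struct. Algorithms* 13(1).

Feige, U. 1998. A Threshold of ln n for Approximating Set Cover. *J. ACM* 45(4).

Feldman, V. 2006. Optimal Hardness Results for Maximizing Agreements with Monomials. In *CCC*.

Feldman, V.; Guruswami, V.; Raghavendra, P.; and Wu, Y. 2012. Agnostic Learning of Monomials by Halfspaces Is Hard. *SIAM J. Comput.* 41(6).

Golrezaei, N.; Lin, M.; Mirrokni, V.; and Nazerzadeh, H. 2021. Boosted Second Price Auctions: Revenue Optimization for Heterogeneous Bidders. In *KDD*.

Guruswami, V.; Hartline, J. D.; Karlin, A. R.; Kempe, D.; Kenyon, C.; and McSherry, F. 2005. On Profit-Maximizing Envy-Free Pricing. In *SODA*.

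Paes Leme, R.; Pál, M.; and Vassilvitskii, S. 2016. A Field Guide to Personalized Reserve Prices. In *WWW*.

Roughgarden, T.; and Wang, J. R. 2016. Minimizing Regret with Multiple Reserves. In *EC*.

Shen, W.; Tang, P.; Wang, X.; Xu, Y.; and Yang, X. 2020. Learning to Design Coupons in Online Advertising Markets. In *AAMAS*.

Shen, W.; Tang, P.; Wang, X.; Xu, Y.; and Yang, X. 2021. Coupon Design in Advertising Systems. In *AAAI*.

Zuckerman, D. 2007. Linear Degree Extractors and the Inapproximability of Max Clique and Chromatic Number. *Theory of Computing* 3.

## Supplementary Materials

### Proof of Proposition 1

Let $Q(\rho)=\sum_{t,j}\alpha_j\mathbf 1[v^t_{[j]}\ge\rho]$. By Equation (1), the anonymous reserve $\rho$ earns at least $\rho Q(\rho)$. The maximum $R$ of $\rho Q(\rho)$ is attained at an input value, so it can be found by enumeration.

We have $Q(\rho)\le\min\{mT\alpha_1,R/\rho\}$. Moreover, $Q(\rho)\ge\alpha_1$ whenever it is nonzero, so $Q(\rho)=0$ for $\rho>R/\alpha_1$. Hence

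$$W(S)=\int_0^\infty Q(\rho)\,d\rho\le\int_0^{R/\alpha_1}\min\{mT\alpha_1,R/\rho\}\,d\rho=R\,(1+\ln(mT)).\qquad\square$$

### Proof of Theorem 2

**Algorithm.** Let $i_t$ be the bidder of highest value in auction $t$, with ties broken by index. Define

$$R_i=\max_{\rho\ge0}\ \rho\sum_{t:\ i_t=i,\ v_i^t\ge\rho}\alpha^t.$$

With zero coupons and the maximizers as reserves, the revenue is at least $\sum_iR_i$. Return the better of this solution and $(\boldsymbol 0,\boldsymbol 0)$, as Roughgarden and Wang (2016) do for reserves alone.

Consider any $(\boldsymbol c,\boldsymbol r)$. A winner other than $i_t$ pays at most $v^t_{[2]}$ per click. If $i=i_t$ wins, he pays at most $v^t_{[2]}+\rho$ per click, for some $\rho\le v_i^t$ in the set

$$\{r_i\}\cup\{\max(c_j-c_i,0):j\ne i\}.$$

This set has at most $n$ elements and does not depend on $t$. Thus $OPT(S)\le Rev_S(\boldsymbol 0,\boldsymbol 0)+n\sum_iR_i$, which gives ratio $n+1$.

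**Hardness.** For every $\delta>0$, it is NP-hard to approximate the independence number of an $N$-vertex graph within $N^{1-\delta}$ (Zuckerman 2007). Let $G$ have $N\ge2$ vertices and independence number $a$, and let $z=\lceil4/\epsilon\rceil$.

Form the graph on $z$-tuples of vertices in which two tuples are adjacent if they are adjacent in some coordinate. A set of tuples is independent exactly when all its coordinate projections are. The new graph therefore has independence number $a^z$. Number its vertices $1,\dots,M$, where $M=N^z$, and let $\Gamma(t)$ be the closed neighborhood of $t$.

There are bidders $0,\dots,M$ and auctions $1,\dots,M$. In auction $t$, set $\alpha^t=M^{-t}$ and $v_0^t=M^t$. Bidders in $\Gamma(t)$ have value $1$, and the others have value $0$.

Given an independent set $I$, put $c_0=r_0=0$. Put $r_j=1$ and $c_j=M^j-1$ for $j\in I$, and give all other bidders reserve $2$. Each auction $t\in I$ earns $1$, so $OPT(S)\ge a^z$.

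Conversely, fix $(\boldsymbol c,\boldsymbol r)$. Let $P_t$ be the maximum of $r_0$ and the numbers $c_j-c_0$ over candidates $j\ge1$ in auction $t$. This auction earns at most

$$M^{-t}\big(P_t\mathbf 1[P_t\le M^t]+1\big).$$

Call $t$ successful if $M^{t-1}<P_t\le M^t$. The total revenue is at most the number of successful auctions plus $2$.

Let $P_0$ be the maximum of $r_0$ and the numbers $c_j-c_0$ over $j\ge1$ with $r_j=0$. At most one successful auction has $P_t=P_0$. Every other successful auction has $P_t=c_{j(t)}-c_0$ for some $j(t)\in\Gamma(t)$ with $0<r_{j(t)}\le1$.

For two such auctions $t<t'$, we have $j(t')\notin\Gamma(t)$, since otherwise $P_t\ge P_{t'}>M^t$. In particular, those with $j(t)=t$ form an independent set.

For each of the rest, record a coordinate in which $t$ and $j(t)$ are adjacent, together with the ordered pair of their entries in that coordinate. If $t<t'$ had the same record, then $j(t')$ would be adjacent to $t$. There are at most $zN^2$ records, so

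$$a^z\le OPT(S)\le a^z+zN^2+3\le(zN^2+4)\,a^z.$$

Here $n=N^z+1$. Taking $z$-th roots, ratio $n^{1-\epsilon}$ would approximate $a$ within $O(N^{1-\epsilon+2/z})=O(N^{1-\epsilon/2})$, which is NP-hard. $\square$

### Proof of Proposition 2

For epochs $e\ne e'$, at most one member plays a role in both. Indeed, $y_e+(b,b^2)=y_{e'}+(b',b'^2)$ determines $b-b'$ and $b^2-b'^2$. Since $y_e\ne y_{e'}$, we have $b\ne b'$, so $b+b'$ is determined as well. As $q$ is odd, this determines $b$.

Count the pairs $(j,e)$ such that member $j$ plays an exposed role in epoch $e$. For at most $q^2$ of these pairs, $e$ is the last such epoch of $j$.

For any other pair, $j$ also plays an exposed role in some epoch $e'>e$. Consider the members that precede $j$ and are awake in $e$. They are also awake in $e'$, because $s_e<s_{e'}$. At most $m-1$ of them are idle in $e$, at most $m-1$ are idle in $e'$, and at most one is idle in neither. Hence $j$ is among the first $2m$ members awake in $e$.

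Each epoch therefore has at most $2m$ pairs of the second kind, and the total is at most $(2m+1)q^2$. $\square$

### Proof of Proposition 3

Let $\delta=L^{-7}$, $\lambda=\lceil2\ln(2^{2m+2}/\delta)\rceil$ and $z=2m+6\lambda$. Let $J$ be the smallest power of two that is at least $2(2kLK)^2/\delta$. A member of $\mathcal H$ is the composition of three maps:

- a map $a\mapsto((\beta_1a+\beta_0)\bmod q)\bmod J$ with $\beta_0,\beta_1\in\mathbb F_q$ and $\beta_1\ne0$, whose range we identify with $\mathbb F_J$;
- a polynomial of degree less than $z$ over $\mathbb F_J$;
- a fixed map from $\mathbb F_J$ to $\{0,\dots,k-1\}$ with fibers of equal size.

Then $|\mathcal H|\le q^2J^z=q^22^{O((\log L)^2)}=N^{2+o(1)}$, and each $h(a)$ is uniform.

Two distinct labels collide under the first map with probability at most $1/J$ (Carter and Wegman 1979). That map is thus injective on $a_1,\dots,a_\nu$ except with probability at most $\delta/2$. Conditioned on any such injective choice, the bits $\xi_j$ are $z$-wise independent with mean $1/k$. It suffices to prove an error bound of $\delta/2$ for such bits.

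*Case $\nu\le\lambda k$.* Fix $I\subseteq[\nu]$ with $|I|\le2m$. Condition on all bits in $I$ being one, an event of probability $k^{-|I|}$. By the Bonferroni inequalities, the conditional probability that all other bits vanish lies between the inclusion–exclusion truncations of orders $6\lambda-1$ and $6\lambda$. These truncations are the same for $\xi$ and $\xi^*$. They differ by at most

$$\binom{\nu}{6\lambda}k^{-6\lambda}\le\frac{\lambda^{6\lambda}}{(6\lambda)!}\le2^{-6\lambda}.$$

Summing over $I$ gives

$$|\mathbb E\,\Phi(\xi)-\mathbb E\,\Phi(\xi^*)|\le(1+1/k)^\nu\,2^{-6\lambda}\le\exp(-\lambda/2).$$

*Case $\nu>\lambda k$.* Each expectation is at most the corresponding probability that the first $\lambda k$ bits contain at most $2m$ ones. For $\xi^*$, Markov's inequality applied to $2^{-(\xi^*_1+\dots+\xi^*_{\lambda k})}$ bounds this probability by

$$2^{2m}\Big(1-\frac1{2k}\Big)^{\lambda k}\le2^{2m}\exp(-\lambda/2).$$

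By the first case, the probability for $\xi$ is larger by at most $\exp(-\lambda/2)$.

In both cases the error is at most $2^{2m+1}\exp(-\lambda/2)\le\delta/2$. $\square$

### Proof of Proposition 4

Let $lab$ satisfy all edges. Give each pool a label and an offset:

- $\mathrm{Main}(w,(x,\ell'),\gamma)$ has label $lab(w)$ and offset $V_{\ell'}$;
- $\mathrm{Rep}(u,\ell',\gamma)$ has label $lab(u)$ and offset $2+V_{\ell'}$.

In a pool with label $b$ and offset $o$, say that member $y_e+(b,b^2)$ *serves* epoch $e$. Give him reserve $s_e$ and coupon $4e+o-s_e$. Every member serves exactly one epoch, so this is well defined.

Give buyer $(e,f,h)$ the reserve $\eta$. Let $u$ be the endpoint of $f$ in $U$. The buyer's coupon is $4e$ if $h(lab(u))\ne0$, and $4e+2$ otherwise.

Consider an auction $(i,\omega,\ell)$ with $i=(e,f,h)$. Buyer $i$ is a candidate, since $V_\ell>\eta$. Bidders of value $0$ are not candidates, and neither are members serving later epochs. Members serving earlier epochs bid at most $4(e-1)+3+\eta<4e$.

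A member serving epoch $e$ is a candidate exactly when his pool is opened with a role set containing its label. He then bids $4e+o$. Note that $\pi_{f_p}(lab(w_p))=lab(u)$ for every port $p$. There are two cases.

- If $h(lab(u))=x\ne0$, the candidates serving $e$ come from exactly the $m$ opened main pools of port $(x,\ell)$. They and the buyer bid $4e+V_\ell$.
- If $h(lab(u))=0$, the candidates from main pools bid at most $4e+1$. The repair candidates serving $e$ come from exactly the $m$ pools $\mathrm{Rep}(u,\ell,\gamma)$. They and the buyer bid $4e+2+V_\ell$.

In either case the highest $m+1$ bids are equal. By Equation (1), every winner pays his value per click. Since $V_\ell>s_e$, the buyer has the smallest coupon among the tied bidders and receives slot $1$. The revenue is $\alpha_1V_\ell+(\alpha_2+\dots+\alpha_m)s_e$, which is the optimal welfare of this auction. $\square$

### Proof of Proposition 5

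Fix $(\boldsymbol c,\boldsymbol r)$. A uniformly random buyer $i=(e,f,h)$ has independent uniform components. As before, $u$ is the endpoint of $f$ in $U$.

**Step 1: Removing unexposed roles and repairs.** Call $i$ *clean* if $h(a)\ne0$ for every role $a$ that is exposed in epoch $e$ in some repair pool of $u$. There are $mL$ such pools. By Propositions 2 and 3,

$$\Pr[i\text{ is not clean}]\le mL(2m+1)/k=O(L^{-2}).\tag{2}$$

The candidates other than $i$ in auction $(i,\omega,\ell)$ are of two types.

- Type 1 consists of bidders with reserve zero. Let $n_i(\theta)$ count those whose coupon exceeds $\theta$. This number does not depend on $\omega$ or $\ell$.
- Type 2 consists of the awake members of opened pools who are idle or play a role in the role set.

Let $C(h,\omega,\ell,\theta)$ count the type 2 candidates with coupon above $\theta$ who are idle or play an exposed role in a main pool. Its dependence on $e$ and $u$ is left implicit.

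Suppose that $i$ is clean. A type 2 candidate with coupon above $\theta$ who is omitted from $C$ must play an unexposed role. He is then preceded by $m$ awake idle members of his pool, all of whom are counted in $C$. So either $C$ is the full type 2 count, or both counts are at least $m$. For $\theta\ge0$ and $\kappa\in[m]$, it follows that

$$X_{i,\kappa}(\omega,\ell)\le\theta\iff C(h,\omega,\ell,\theta)<\kappa-n_i(\theta).$$

Define $F_{h,\ell,\kappa}(\theta)=\Pr_\omega[C(h,\omega,\ell,\theta)<\kappa]$. The integer $\kappa-n_i(\theta)$ is either nonpositive or in $[m]$. Hence, for clean $i$,

$$D_i\le\max_{\kappa,\ell,\ell'}\ \sup_{\theta\ge0}|F_{h,\ell,\kappa}(\theta)-F_{h,\ell',\kappa}(\theta)|.\tag{3}$$

**Step 2: Exposed roles rarely have a common projection.** Let $A_e(w,p)$ be the set of roles exposed in epoch $e$ in at least one of the pools $\mathrm{Main}(w,p,\gamma)$. By Proposition 2, its average size over $e$ is at most $m(2m+1)$.

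Draw two independent uniform seeds $\omega,\omega'$. Each seed and each port $p$ give a list $A_e(w_p,p)$ and its projection $\pi_{f_p}(A_e(w_p,p))$. There are fewer than $2kL$ lists in total. Call $(\omega,\omega')$ *good* for $(e,u)$ if all lists have size at most $K$ and their projections are pairwise disjoint. Let $\beta_{e,u}$ be the probability that the pair is not good.

The epoch is independent of $f,\omega,\omega'$. By Markov's inequality and a union bound, some list has size above $K$ with probability $O(kL/K)$.

Next fix $e$ and two of the lists, with ports $p_1,p_2$, which may coincide. Let $\tau$ be the probability that both lists have size at most $K$ and their projections meet, when their edges are replaced by independent uniform edges at $u$.

Consider the following random labeling, with independent choices at all vertices. Each $w\in Z$ takes a uniform element of $A_e(w,p_1)$. Each $u\in U$ picks a uniform incident edge $f'=(w',u)$ and takes the image under $\pi_{f'}$ of a uniform element of $A_e(w',p_2)$. Undefined choices are made arbitrarily. This labeling satisfies at least a $\tau/K^2$ fraction of the edges in expectation. Therefore $\tau\le K^2(\log N)^{-37}$.

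Given $u$, the actual edges of the two lists are independent, and each takes any value with probability at most $2/\deg(u)$. The actual probability of the event is thus at most $4\tau$. A union bound over pairs of lists gives

$$\mathbb E_{e,f}\,\beta_{e,u}=O\big(kL/K+k^2L^2K^2(\log N)^{-37}\big)=O(L^{-7}).\tag{4}$$

**Step 3: One threshold.** Fix $e$ and $u$. The set of opened pools then depends only on $\omega$, so we can write

$$C(h,\omega,\ell,\theta)=C_0(\omega,\theta)+\sum_{p}\ \sum_{a\in\pi_{f_p}(A_e(w_p,p))}\mu_{p,a}(\omega,\theta)\,\mathbf 1[h(a)=\chi_\ell(p)].\tag{5}$$

Here $C_0$ counts the awake idle members of opened pools with coupon above $\theta$. The coefficient $\mu_{p,a}$ counts the players of exposed roles in the $m$ opened pools of port $p$ whose role projects to $a$ and whose coupon exceeds $\theta$. All these numbers are nonnegative integers, are nonincreasing in $\theta$, and do not depend on $h$ or $\ell$.

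Let $\phi_\kappa(\omega,\theta)$ be the probability that the right side of (5) is less than $\kappa$ when its indicators are replaced by independent bits of mean $1/k$. Put $F^*_\kappa(\theta)=\mathbb E_\omega\,\phi_\kappa(\omega,\theta)$. This function is nondecreasing and does not depend on $h$ or $\ell$.

Fix $\ell,\kappa,\theta$. Write $Y=\mathbf 1[C(h,\omega,\ell,\theta)<\kappa]$ and $\phi=\phi_\kappa(\omega,\theta)$, and define $Y',\phi'$ in the same way from $\omega'$.

For a good pair, the two expressions (5) involve at most $2kLK$ labels in total, and these are all distinct. Discard the indicators with coefficient zero. Each of $Y$, $Y'$ and $YY'$ vanishes when more than $2m$ of its own remaining indicators equal one. By Proposition 3, their expectations over $h$ are within $L^{-7}$ of $\phi$, $\phi'$ and $\phi\phi'$, respectively. Thus

$$\mathbb E_h[(Y-\phi)(Y'-\phi')]\le3L^{-7}.$$

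For any other pair, this expectation is at most $1$. Averaging over the two seeds gives

$$\mathbb E_h\big[(F_{h,\ell,\kappa}(\theta)-F^*_\kappa(\theta))^2\big]\le3L^{-7}+\beta_{e,u}.\tag{6}$$

**Step 4: All thresholds.** The buyer's own coupon may depend on $h$, so we need a bound that is uniform in $\theta$. It suffices to consider the finite set $\Theta$ consisting of $0$ and all coupons.

For each $\kappa$, partition $\Theta$ into at most $L^2+1$ classes according to $\lfloor L^2F^*_\kappa(\theta)\rfloor$. Mark the smallest and largest element of each class. The marked points do not depend on $h$. Since $F_{h,\ell,\kappa}$ and $F^*_\kappa$ are nondecreasing, their absolute difference at any $\theta$ is at most $L^{-2}$ plus their largest absolute difference at a marked point.

There are at most $2mL(L^2+1)$ triples consisting of $\ell$, $\kappa$ and a marked point. Bounding a maximum by the square root of the sum of squares, (6) and Jensen's inequality yield

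$$\mathbb E_h\max_{\ell,\kappa}\ \sup_{\theta\ge0}|F_{h,\ell,\kappa}(\theta)-F^*_\kappa(\theta)|\le L^{-2}+\sqrt{2mL(L^2+1)(3L^{-7}+\beta_{e,u})}.$$

By (4) and Jensen's inequality again, the average of the right side over $e$ and $f$ is $O(L^{-2})$. Use (3) and the triangle inequality for clean buyers, and use (2) and $D_i\le1$ for the others. This gives $\mathbb E_iD_i=O(L^{-2})$. $\square$

### Proof of Proposition 6

Fix $(\boldsymbol c,\boldsymbol r)$ and a buyer $i$, and define

$$P_\kappa(\omega,\ell)=\max\{X_{i,\kappa}(\omega,\ell)-c_i,\ r_i\}\ge0.$$

Suppose that $i$ receives slot $j$ in auction $(i,\omega,\ell)$. For $\kappa\ge j$, the bid $b_{(\kappa+1)}$ is the $\kappa$-th highest among the other candidates. Their values lie in $[0,\eta]$, so this bid lies in $[X_{i,\kappa},X_{i,\kappa}+\eta]$. The corresponding maximum in Equation (1) therefore lies between $P_\kappa$ and $\min\{P_\kappa+\eta,V_\ell\}$.

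Every other winner pays at most $\alpha_1\eta$. Whether or not $i$ wins, the revenue of the auction is at most

$$\sum_{\kappa=1}^m d_\kappa\,P_\kappa(\omega,\ell)\,\mathbf 1[P_\kappa(\omega,\ell)\le V_\ell]+(m+1)\alpha_1\eta.\tag{7}$$

For $x\ge0$, we have $P_\kappa\le x$ exactly when $r_i\le x$ and $X_{i,\kappa}\le x+c_i$. So the distribution functions of $P_\kappa(\omega,\ell)$ and $P_\kappa(\omega,1)$ differ by at most $D_i$. Every nonnegative random variable $P$ satisfies

$$\mathbb E\big[P\,\mathbf 1[P\le V]\big]=\int_0^V\big(\Pr[P\le V]-\Pr[P\le x]\big)\,dx.$$

Hence replacing $P_\kappa(\omega,\ell)$ by $P_\kappa(\omega,1)$ changes this expectation, with $V=V_\ell$, by at most $2V_\ell D_i$.

For every fixed $P\ge0$,

$$\sum_{\ell=1}^L(t_\ell-t_{\ell-1})\,P\,\mathbf 1[P\le V_\ell]\le1.$$

Indeed, the sum is either zero or equal to $Pt_\ell$ for the largest $\ell$ with $P\le1/t_\ell$. Also, $(t_\ell-t_{\ell-1})V_\ell\le1$ for each $\ell$. Therefore

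$$\sum_{\ell=1}^L(t_\ell-t_{\ell-1})\,\mathbb E_\omega\big[P_\kappa(\omega,\ell)\,\mathbf 1[P_\kappa(\omega,\ell)\le V_\ell]\big]\le1+2LD_i.$$

Now sum (7) over all auctions. Using $\sum_\kappa d_\kappa=\alpha_1$, $\eta t_L=1/t_L\le1/L$ and Proposition 5, we obtain

$$Rev_S(\boldsymbol c,\boldsymbol r)\le\alpha_1B\Big(1+2L\,\mathbb E_iD_i+\frac{m+1}{L}\Big)=\big(1+O(1/L)\big)\,\alpha_1B.\qquad\square$$

### Proof of Theorem 1

We have $t_1=1$ and $(1+1/g)t_{\ell-1}\le t_\ell\le2t_{\ell-1}+1$. Since $\ln(1+1/g)\ge1/(g+1)$, it follows that

$$N^{8g}\le t_L<2^L=N^{O(1)}.$$

Moreover, $B\le N^{7+o(1)}\le N^8$ for large $N$. The number of auctions therefore satisfies $T=Bt_L\le t_L^{1+1/g}$. The numbers of bidders and auctions are polynomial in $N$, and all values have $O(\log N)$ bits. Thus Algorithm 1 runs in deterministic polynomial time.

Next, $t_\ell\le(1+1/g)(t_{\ell-1}+1)$. So $1/t_\ell\ge\frac{g}{g+1}\cdot\frac1j$ for every integer $j\in(t_{\ell-1},t_\ell]$. Counting only the buyers' values,

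$$W(S)\ge\alpha_1B\sum_{\ell=1}^L\frac{t_\ell-t_{\ell-1}}{t_\ell}\ge\alpha_1B\,\frac{g}{g+1}\ln t_L\ge\alpha_1B\Big(\frac{g}{g+1}\Big)^2\ln T.$$

The anonymous reserve $1$ earns $\alpha_1$ in each of the $B$ auctions of level $1$, so $ARP(S)\ge\alpha_1B$.

If the Label Cover value is $1$, Proposition 4 gives the Yes case. If it is at most $(\log N)^{-37}$, Proposition 6 and $(1+1/g)^2<1+\epsilon$ give the No case for large $N$. By Fact 1, distinguishing the two cases is NP-hard.

Finally, an algorithm with ratio $(1-\epsilon)\ln T$ on Yes instances would earn at least $W(S)/((1-\epsilon)\ln T)>(1+\epsilon)W(S)/\ln T$ on them. No solution earns that much on a No instance, so evaluating the algorithm's output would distinguish the two cases. $\square$
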